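\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
{\Large \textbf{On Kolmogorov networks with standard activation functions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We show that the fractal inner function of the
Kolmogorov--Sprecher network can be replaced by the Gaussian distribution
function or by GELU. For all but countably many values of the shift parameter,
the resulting network, with the usual $d(2d+1)$ and $2d+1$ hidden neurons,
precisely represents every function $f$ on the $d$-dimensional cube. The outer
function $g$ depends linearly on $f$ and satisfies $\sup|g|\leq\sup|f|$. We also
prove such a representation on $\R^d$, by a wider network with almost any
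weights, for every analytic elementary activation function that is not algebraic.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A Kolmogorov network has a fixed size and represents multivariate functions
without error. Its inner activation function, however, is specially constructed
and bears no resemblance to the activations used in practice. In this paper, we
show that only the demand for a continuous outer function makes such
constructions necessary. To represent bounded functions by bounded outer
functions, and arbitrary functions by arbitrary ones, standard activations suffice.

The subject goes back to Kolmogorov's work \cite{Kol} on Hilbert's 13th problem.
Sprecher \cite{Spr} gave a version of Kolmogorov's theorem with one inner function
and explicit weights. His construction was corrected by K\"{o}ppen \cite{Kop} and
justified by Braun and Griebel \cite{BG}. Our starting point is the following
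extension, due to Ismailova and Ismailov \cite{II}. Here $\I=[0,1]$.

\bigskip

\textbf{Theorem 1.1.} \textit{For integers $d\geq2$ and $\gamma\geq2d+2$, put
$a=[\gamma(\gamma-1)]^{-1}$, $b_q=(2d+1)q$, $\lambda_1=1$ and
$\lambda_p=\sum_{r\geq1}\gamma^{-(p-1)(d^r-1)/(d-1)}$ for $p\geq2$. There is an
increasing H\"{o}lder function $\varphi$ such that every $f:\I^d\to\R$ has the form}
\begin{equation*}
f(x_1,\dots,x_d)=\sum_{q=0}^{2d}g\left(\sum_{p=1}^d\lambda_p\varphi(x_p+aq)+b_q\right).
\tag{1.1}
\end{equation*}
\textit{One can take $g$ continuous for continuous $f$ and bounded for bounded $f$.}

\bigskip

Formula (1.1) describes a network with $d(2d+1)$ neurons activated by $\varphi$,
followed by $2d+1$ neurons activated by $g$. This way of reading Kolmogorov's
theorem originates with Hecht-Nielsen \cite{Hec}. Girosi and Poggio \cite{GP}
objected that the functions involved are not smooth. Their objection rests on a
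theorem of Vitushkin and Henkin \cite{VH}: for continuously differentiable
$\Psi_0,\dots,\Psi_s$ on $\I^d$, $d\geq2$, the sums $\sum_q g_q\circ\Psi_q$ with
continuous $g_q$ never exhaust $C(\I^d)$.

One response was to pass to approximation, as K\r{u}rkov\'{a} \cite{Kur} did.
Maiorov and Pinkus \cite{MP} and Guliyev and Ismailov \cite{GI} designed smooth
activations with which a network of fixed size achieves any accuracy. Yarotsky
\cite{Yar} found simple examples built from $\sin$ and $\arcsin$, and showed
that most activations in common use lack this property.

Another line of work keeps the equality and admits discontinuous outer functions.
Sternfeld \cite{Ste} proved that inner functions which serve for all continuous
$f$ serve for all bounded $f$, with bounded outer functions. Ismailov
\cite{Is1,Is2} proved that they serve for all $f$, and Dzhenzher \cite{Dzh}
recently added stability under reparameterizations of the hidden layer. These
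results, like Theorem 1.1, are deduced from the continuous case. By the
Vitushkin--Henkin theorem, such a deduction cannot reach smooth inner functions.
Indeed, it was suggested in \cite[Section 2]{Is1}, on the evidence of ridge
functions, that smooth inner functions of simple structure never represent all
functions on a set with interior points.

We take a different route. The obstructions to representation are finite sets on
which the inner functions take too many equal values \cite{Ste,Is1}. Finite sets
of bounded size can be separated by analytic networks through a count of
parameters, as in Amir et al.\ \cite{Amir}, but the network then grows with the
size of the set. We must handle all finite sets with a fixed number of parameters,
and in (1.1) with only one. We show that an obstruction which persists as the
parameters vary contradicts a transcendence property of the activation.

The transcendence arguments use the method of differential forms of Ax \cite{Ax}.
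The use of a generic parameter to pass from functions to numbers follows Bays,
Kirby and Wilkie \cite{BKW}. Comparing the number of relations with the
transcendence degree is the idea behind the generic and Liouville functions of
Zilber \cite{Zil} and Wilkie \cite{Wil}. Our Lemma 2.3 is in the spirit of the
Ax--Schanuel theorems of \cite{BCFN}, but is proved directly.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Throughout, $d\geq2$, and analytic means real analytic, possibly with complex
values. Put
\begin{equation*}
\Phi(t)=\frac{1}{\sqrt{2\pi}}\int_{-\infty}^t e^{-y^2/2}\,dy .
\end{equation*}
We call an analytic function $\psi$ on $\R$ \textit{elementary} if there are
analytic functions $u_1,\dots,u_N$ on $\R$ with the following property. For the fields
\begin{equation*}
\mathcal{K}_j=\C(t,u_1,e^{u_1},\dots,u_j,e^{u_j}),\qquad 0\leq j\leq N,
\tag{2.1}
\end{equation*}
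one of $u_j,e^{u_j}$ is algebraic over $\mathcal{K}_{j-1}$ for each $j\geq1$, and
$\psi$ is algebraic over $\mathcal{K}_N$. The least such $N$ is the \textit{order}
of $\psi$. For this $N$ the $u_j$ are linearly independent over $\Q$ modulo
constants, since a $u_j$ depending on its predecessors could be deleted.

The functions of order zero are the algebraic ones. The logistic function,
$\tanh$, SiLU, Mish, $\sin$, $e^{-t^2}$ and $\arctan$ have order one (for the
last, take $u_1=2i\arctan t$). Softplus, $\ln(1+e^t)$, is also elementary.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $\varphi=\psi_0+\psi_1\Phi$, where $\psi_0,\psi_1$
are real elementary functions and $\psi_1\not\equiv0$. Let $\lambda_1,\dots,\lambda_d$
be real numbers whose $2^d$ subset sums are distinct. For each $a>0$ there is a
countable set $E_a\subset\I$, empty for all but countably many $a$, with the
following property.}

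\textit{Choose $b_0,\dots,b_{2d}$ so that the $2d+1$ arguments of $g$ in (1.1) have
pairwise disjoint ranges on $\I^d$. Then for every $f:\I^d\to\R$ there is a function
$g:\R\to\R$ such that (1.1) holds on $(\I\setminus E_a)^d$. Moreover, $g$ can be
chosen to depend linearly on $f$ and to satisfy $\sup|g|\leq\sup|f|$.}

\bigskip

The theorem applies to the sigmoid $\Phi(t)$ and to GELU, which is $t\Phi(t)$.
For both, the numbers $\lambda_p$ and $b_q$ of Theorem 1.1 are admissible. Indeed,
$0<\lambda_{p+1}\leq\lambda_p/2$, so the subset sums are distinct. Also
$0<\varphi'<2$ on $[0,\infty)$, so the $q$-th inner sum ranges over an interval
of length less than $2d$ whose left end increases with $q$. Thus, for all but
countably many $a>0$, every function on $\I^d$ is implemented by the network
\begin{align*}
\text{first hidden layer:}&\quad y_{q,p}=\mathrm{GELU}(x_p+aq),\\
\text{second hidden layer:}&\quad z_q=g\Big(\sum\nolimits_p\lambda_py_{q,p}+(2d+1)q\Big),\\
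\text{output:}&\quad z_0+\dots+z_{2d}.
\end{align*}

For elementary activations we let each second layer neuron read its own group of
$K$ ordinary neurons:
\begin{equation*}
\Psi_q(x)=\sum_{k=1}^K\lambda_{qk}\,\varphi(w_{qk}\cdot x+\beta_{qk}),
\qquad \lambda_{qk},\beta_{qk}\in\R,\quad w_{qk}\in\R^d.
\tag{2.2}
\end{equation*}

\textbf{Theorem 2.2.} \textit{Let $\varphi$ be a real elementary function that is
not algebraic. Put $s=2d$ if $\varphi$ has order one, and $s=3d$ otherwise. There
is a constant $C$, depending only on the order of $\varphi$, such that for
$K\geq Cd^2$ and Lebesgue almost every choice of the weights in (2.2) the following
statements hold.}

\textit{(a) Every $f:\R^d\to\R$ has the form $\sum_{q=0}^{s}g_q\circ\Psi_q$.}

\textit{(b) Every $f:\R^d\to\R$ has the form $\sum_{q=0}^{2s}g_q\circ\Psi_q$, where
the $g_q$ depend linearly on $f$ and $\sup|g_q|\leq\sup|f|$.}

\bigskip

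On a bounded domain, suitable biases $b_q$ make the ranges disjoint, and the $g_q$
combine into a single $g$ as in (1.1).

We begin with two lemmas common to both proofs. Part (a) of the first is a case of
the closed path criterion of \cite{Is1}. Part (b) uses the iteration from the
classical proof of Kolmogorov's theorem (see \cite{Lor}).

\bigskip

\textbf{Lemma 2.1.} \textit{Let $\Psi_0,\dots,\Psi_{2s}$ be real functions on a set $X$.}

\textit{(a) Suppose that every nonempty finite $A\subset X$ has a point $x$ such
that, for some $q\leq s$, no other point of $A$ has the value $\Psi_q(x)$. Then
every $f:X\to\R$ has the form $\sum_{q=0}^sg_q\circ\Psi_q$.}

\textit{(b) Suppose that for every finite $A\subset X$ one can assign to each $x\in A$
a set $Q(x)$ of $s+1$ indices so that each $\Psi_q$ is injective on
$\{x\in A:q\in Q(x)\}$. Then every $f:X\to\R$ has the form
$\sum_{q=0}^{2s}g_q\circ\Psi_q$, with $g_q$ linear in $f$ and $\sup|g_q|\leq\sup|f|$.}

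\bigskip

\textbf{Proof.} Consider the vector space with a basis of symbols $[q,y]$, $y\in\R$,
and put $e_x=\sum_q[q,\Psi_q(x)]$, where $q$ runs over the indices in use. A tuple
$(g_q)$ is the same thing as a linear functional on this space. Hence every $f$
is representable if the $e_x$ are linearly independent. In (a), independence
follows by applying the hypothesis to the support of a linear relation.

In (b), Tychonoff's theorem gives an assignment $Q$ that works on all of $X$. For
bounded $f$ define $Sf=(g_q)$ by $g_q(\Psi_q(x))=f(x)/(s+1)$ when $q\in Q(x)$, and
$g_q=0$ elsewhere. Let $T(g_q)=\sum_qg_q\circ\Psi_q$. At each point $x$, the $s+1$
terms of $TSf$ with $q\in Q(x)$ add up to $f(x)$. Therefore, in the supremum norms,
\begin{equation*}
\|S\|\leq\frac1{s+1},\qquad\|\mathrm{Id}-TS\|\leq\frac{s}{s+1}.
\end{equation*}
So $R=S\sum_{j\geq0}(\mathrm{Id}-TS)^j$ is a linear right inverse of $T$ on bounded
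functions, and $\|R\|\leq1$. In particular the indicator of each point is
representable. Hence the $e_x$ are independent and all functions are representable.
Extend $R$ linearly by choosing preimages for a basis of a complement of the
bounded functions. \hfill$\square$

\bigskip

Let $U$ be an open ball in $\R^M$, or the real line, with coordinates $\theta_\mu$,
and let $D_\mu=\partial/\partial\theta_\mu$. Let $\mathcal{O}$ be the ring of
analytic functions $U\to\C$ and $\F$ its field of fractions. Let $\Omega$ be the
$\F$-vector space of K\"{a}hler differentials of $\F$ over $\C$. We write $\delta$
for the universal derivation $\F\to\Omega$ and for the exterior derivative.
Recall that $\delta$ sees only algebraic relations: $\delta h$ is in the span of
$\delta h_1,\dots,\delta h_n$ if and only if $h$ is algebraic over
$\C(h_1,\dots,h_n)$.

Each $\F$-linear combination $D$ of the $D_\mu$ gives an $\F$-linear functional
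$\iota_D$ on $\Omega$, with $\iota_D\delta h=Dh$. There are also Lie derivatives
$L_\mu(h\,\delta y)=(D_\mu h)\,\delta y+h\,\delta(D_\mu y)$. We call a form
\textit{null} if all $\iota_D$ annihilate it, and \textit{flat} if all $L_\mu$ do.
For $u\in\mathcal{O}$, real-valued $z\in\mathcal{O}$ and $\psi$ analytic on $\R$, put
\begin{equation*}
\omega(u)=e^{-u}\delta e^u-\delta u,\qquad
\eta_\psi(z)=\delta(\psi(z))-\psi'(z)\,\delta z.
\end{equation*}
Direct computation shows that these forms are null, that $\omega(u)$ is flat and
closed, and that
\begin{equation*}
L_\mu\eta_\psi(z)=(D_\mu z)\,\eta_{\psi'}(z).
\tag{2.3}
\end{equation*}
The map $\omega$ is $\Q$-linear and vanishes on constants. Let $H$ be the $\C$-span
of all the $\omega(u)$.

We use two known facts. The first is from \cite[Proposition 4]{Ros}, and the second
follows from the stratification of semianalytic sets \cite{BM}.

\medskip

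(R) Let $\C\subset k\subset\F$ be fields and let $\gamma_l\in\C$ be linearly
independent over $\Q$. If $\sum_l\gamma_l\,\delta y_l/y_l=\delta h$ in the
differentials of $\F$ over $k$, then every $y_l$ is algebraic over $k$.

\medskip

(S) A subset of $\R^n$ defined by finitely many analytic equations and inequalities
is a countable union of images of balls under analytic maps.

\bigskip

\textbf{Lemma 2.2.} \textit{(a) Flat forms that are linearly independent over $\C$
are so over $\F$. In particular, $\F H\cong\F\otimes_\C H$.}

\textit{(b) The $\F$-linear relations among $\omega(v_1),\dots,\omega(v_n)$ are
spanned by the rational vectors $\nu$ for which $\sum_i\nu_iv_i$ is constant.}

\textit{(c) Let $\psi$ be analytic on $\R$ and algebraic over the field
$\mathcal{K}_j$ in (2.1). There are quotients $a_1,\dots,a_j$ of analytic functions
on $\R$ such that}
\begin{equation*}
\eta_\psi(z)=\sum_{l=1}^ja_l(z)\,\omega(u_l(z))
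\end{equation*}
\textit{for all nonconstant real $z\in\mathcal{O}$. If $\psi$ is not algebraic,
some $a_l$ is nonzero.}

\bigskip

For constant $z$ all the forms in (c) vanish, and we read the coefficients as zero.

\bigskip

\textbf{Proof.} Parts (a) and (b) are Ax's argument. For (a), take a shortest
relation, make one coefficient equal to $1$ and apply the $L_\mu$. All
coefficients must be constant.

For (b) we may assume that the $v_i$ are independent over $\Q$ modulo constants,
and by (a) it suffices to consider a relation $\sum c_i\omega(v_i)=0$ with
$c_i\in\C$. Write $c_i=\sum_l\nu_{li}\gamma_l$ with rational $\nu_{li}$ and
$\Q$-independent $\gamma_l$. By (R) with $k=\C$, each $\exp\sum_i\nu_{li}v_i$ is
constant. So all $\nu_{li}$ vanish.

For (c), first take $U=\R$ and $z=t$. By induction on $j$, the differential of
any element algebraic over $\mathcal{K}_j$ is in the span of
$\delta t,\omega(u_1),\dots,\omega(u_j)$. Indeed, one of $\delta u_j$ and
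$e^{-u_j}\delta e^{u_j}$ is in the previous span, and they differ by $\omega(u_j)$.
Applying $\iota_{d/dt}$ shows that the coefficient of $\delta t$ in $\delta\psi$
is $\psi'$. If the other coefficients vanish, then $\psi$ is algebraic. Finally,
substitution of a nonconstant $z$ for $t$ is an embedding of fields, and it
carries this identity to the required one. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 2.1.} By Lemma 2.2(b), every rational dependence among
arguments of the exponential gives a relation among its forms. The essential
property of $\Phi$ is that its forms have no relations beyond the one caused by
$\Phi(z)+\Phi(-z)=1$.

\bigskip

\textbf{Lemma 2.3.} \textit{Let $z_1,\dots,z_n\in\mathcal{O}$ be real and
nonconstant, with distinct squares. Then the forms $\eta_\Phi(z_i)$ are linearly
independent over $\F$ modulo $\F H$.}

\bigskip

To prove the lemma, put $\omega_i=\omega(-z_i^2/2)$ and
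$\xi_i=\eta_\Phi(z_i)-\Phi(z_i)\omega_i$. We have
$\eta_{\Phi'}(z_i)=\Phi'(z_i)\omega_i$, so $\xi_i$ is flat by (2.3). Moreover,
\begin{equation*}
\delta\xi_i=\big(\Phi'(z_i)\,\delta z_i-\delta(\Phi(z_i))\big)\wedge\omega_i
=\omega_i\wedge\xi_i.
\end{equation*}
If the lemma fails, then by Lemma 2.2(a) some nontrivial combination
$\sum c_i\xi_i$ with $c_i\in\C$ lies in $H$. Take a shortest one and discard the
indices with $c_i=0$. The forms in $H$ are closed, so $\sum c_i\omega_i\wedge\xi_i=0$.

Let $\ell$ be any $\C$-linear functional on $H+\sum\C\xi_i$. By Lemma 2.2(a) it
extends to an $\F$-linear functional on $\Omega$. Contraction with $\ell$ gives
\begin{equation*}
\sum c_i\ell(\omega_i)\,\xi_i=\sum c_i\ell(\xi_i)\,\omega_i\in H.
\tag{2.4}
\end{equation*}
By minimality, $\ell(\omega_i)$ does not depend on $i$. As $\ell$ is arbitrary,
all the $\omega_i$ are equal. By Lemma 2.2(b), $-z_i^2/2=u+\gamma_i$ for a
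nonconstant $u$ and distinct constants $\gamma_i$, and $\omega_i=\omega(u)\neq0$.
Taking $\ell(\omega(u))=1$ in (2.4), we get $\sum c_i\xi_i=c\,\omega(u)$ with $c\in\C$.

Put $h=e^{-u}\big(c+\sum c_i\Phi(z_i)\big)$ and $c_i'=c_ie^{\gamma_i}/\sqrt{2\pi}$.
The last identity becomes $\delta h+h\,\delta u=\sum c_i'\,\delta z_i$. Since
$\delta z_i=-\delta u/z_i$, the function $h$ is algebraic over $\C(u)$ and
\begin{equation*}
\frac{dh}{du}+h=-\sum_i\frac{c_i'}{z_i}.
\tag{2.5}
\end{equation*}
Take a finite Galois extension of $\C(u)$ containing $h$ and the $z_i$. Its group
commutes with $d/du$ and acts on each $z_i$ by a character with values $\pm1$.
These characters are distinct, because $(u+\gamma_i)/(u+\gamma_j)$ is not a square
in $\C(u)$ for $i\neq j$. Average (2.5) against the character of one $z_i$. This
gives $h_i\in z_i\C(u)\subset\C(z_i)$ with $dh_i/du+h_i=-c_i'/z_i$. Writing
$h_i=R(z_i)$, we obtain a rational function $R$ with
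\begin{equation*}
R'(t)-tR(t)=c_i'\neq0.
\end{equation*}
A finite pole of $R$ would be a pole of the left side, so $R$ is a polynomial.
But then the left side is zero or has positive degree. This proves Lemma 2.3.

\bigskip

In Kolmogorov's construction, the $q$-th inner sum separates points whose
coordinates avoid the $q$-th system of gaps, and different systems are disjoint.
The colour classes in the next lemma play the role of these gaps.

\bigskip

\textbf{Lemma 2.4.} \textit{Let $k=\Q(\lambda_1,\dots,\lambda_d)$. There are
countable sets $E_a$, empty for all but countably many $a>0$, such that every
finite $V\subset\I\setminus E_a$ can be coloured with $0,\dots,2d$ in the following
way. For each $q$, the numbers $\varphi(v+aq)$, where $v\in V$ is not of colour
$q$, are linearly independent over $k$.}

\bigskip

By a \textit{pattern} we mean an integer $n$ and a finite set of pairs $(q,c)$
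with $0\leq q\leq2d$ and $c\in k^n\setminus\{0\}$. It is \textit{realized} by
$a>0$ and distinct $v_1,\dots,v_n\in\I$ if $\sum_jc_j\varphi(v_j+aq)=0$ for each
of its pairs. It is \textit{good} if $1,\dots,n$ can be coloured so that, for
each pair $(q,c)$, some $j$ with $c_j\neq0$ has colour $q$. Otherwise it is
\textit{bad}. If $V$ has no colouring as in the lemma, then by choosing one
violating relation for each colouring we see that $a$ and $V$ realize a bad pattern.

\medskip

\textit{Claim. Suppose that analytic functions $a,v_1,\dots,v_n$ on a ball realize
a pattern at every point. If $a$ is nonconstant, or if all the $v_j$ are
nonconstant, then the pattern is good.}

\medskip

Let $Z$ be the set of distinct nonconstant functions among the $v_j+aq$. They are
nonnegative, so their squares are distinct. By Lemma 2.2(c),
$\eta_\varphi(z)\equiv\psi_1(z)\eta_\Phi(z)$ modulo $\F H$. Hence, by Lemma 2.3,
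the forms $\eta_\varphi(z)$, $z\in Z$, are independent over $\F$.

Let $c^1,\dots,c^m$ be a basis of the space of vectors $c\in\C^Z$ with
$\sum_zc_z\varphi(z)=0$. Applying $\delta$ to these relations gives
\begin{equation*}
\sum_{z\in Z}c^i_z\,\eta_\varphi(z)=-\sum_{z\in Z}c^i_z\,\varphi'(z)\,\delta z,
\qquad i=1,\dots,m.
\end{equation*}
The left sides are independent and null. No nonzero multiple of $\delta a$ is null,
so they remain independent modulo $\delta a$. Expand the exterior product of the
right sides modulo $\delta a$. Some term is nonzero, so there is an $m$-element
set $G\subset Z$ such that

(i) the matrix $(c^i_z)_{i\leq m,\,z\in G}$ is invertible;

(ii) the forms $\delta z$, $z\in G$, are independent modulo $\delta a$.

\noindent If $m=0$, take $G=\emptyset$. By (i), the functions $\varphi(z)$,
$z\in Z\setminus G$, are independent over $\C$.

Fix $j$. The functions $v_j+aq$, $0\leq q\leq2d$, are distinct and have the same
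differential modulo $\delta a$. By (ii), at most one of them is in $G$, and none
is in $G$ if one of them is constant. By the hypothesis of the claim, at most one
is constant. So at most one $q$ has $v_j+aq\notin Z\setminus G$. Give $j$ this
colour if it exists, and any colour otherwise. A pair $(q,c)$ whose support avoided
colour $q$ would give a relation among the $\varphi(z)$, $z\in Z\setminus G$. The
claim follows.

There are countably many patterns. By (S) and the claim, the tuples
$(a,v_1,\dots,v_n)$ realizing bad patterns form countably many pieces, on each of
which $a$ is constant. For all other values of $a$ take $E_a=\emptyset$. For an
exceptional $a$, apply (S) and the claim with $a$ fixed. On each of the resulting
countably many pieces some $v_j$ is constant. Let $E_a$ consist of these constants.
Then no bad pattern is realized in $\I\setminus E_a$, which proves Lemma 2.4.

\bigskip

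We now finish the proof of the theorem. Put $\Psi_q(x)=\sum_p\lambda_p\varphi(x_p+aq)+b_q$.
Given a finite $A\subset(\I\setminus E_a)^d$, colour the set $V$ of all coordinates
of its points as in Lemma 2.4. Let $Q(x)$ consist of $d+1$ colours that do not
occur among the coordinates of $x$. If $q\in Q(x)\cap Q(x')$ and
$\Psi_q(x)=\Psi_q(x')$, then linear independence gives
\begin{equation*}
\sum_{p:\,x_p=v}\lambda_p=\sum_{p:\,x'_p=v}\lambda_p\qquad\text{for every }v\in V.
\end{equation*}
The subset sums are distinct, so $x=x'$. Thus Lemma 2.1(b) applies with $s=d$.
Since the ranges of the $\Psi_q$ are disjoint, we may put $g=g_q$ on the range of
$\Psi_q$ and $g=0$ elsewhere. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 2.2.} Consider $\Psi_0,\dots,\Psi_{2s}$ from (2.2), and let
$\theta\in\R^M$ be the vector of all their weights. Call distinct points $x,x'$
\textit{$q$-partners} if $\Psi_q(x)=\Psi_q(x')$. We show that almost every $\theta$
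has the following property.

\medskip

$(\ast)$ Every nonempty finite $A\subset\R^d$ has a point with $q$-partners in $A$
for at most $s$ indices $q$.

\medskip

This gives (a) by Lemma 2.1(a). To obtain (b), remove such points from $A$ one at
a time, and let $Q(x)$ consist of $s+1$ indices for which $x$ has no partner when
it is removed. Then Lemma 2.1(b) applies.

Suppose that $(\ast)$ fails on a set that is not null. There are countably many ways
to prescribe the size of $A$ and the pairs of partners. By (S) and Sard's theorem,
for one of them the points of $A$ can be chosen as analytic functions of $\theta$
on some ball $U\subset\R^M$. So we have a nonempty finite set $A$ of analytic maps
$x:U\to\R^d$, distinct at every point, each of which has $q$-partners in $A$,
identically on $U$, for at least $s+1$ indices $q$. We shall deduce that $K<Cd^2$.

Write $\kappa=(q,k)$ for a neuron and $z_\kappa(x)=w_\kappa\cdot x+\beta_\kappa$.
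Let $V\subset\Omega$ be spanned by the $\delta\theta_\mu$ and the $\delta x_p$,
$x\in A$. Its subspace $W$ of null forms has dimension $r=\dim V-M$. An
\textit{edge} of index $q$ is a triple $e=(q,x,x')$ where $x,x'$ are $q$-partners.
Applying $\delta$ to $\Psi_q(x)=\Psi_q(x')$ shows that
\begin{equation*}
\rho_e:=\sum_{k=1}^K\lambda_{qk}\big(\eta_\varphi(z_{qk}(x))-\eta_\varphi(z_{qk}(x'))\big)\in W.
\tag{2.6}
\end{equation*}
Thus at most $r$ of the $\rho_e$ are independent.

We shall need to vary the weights of a neuron while keeping a few points fixed.
Given $h_1,\dots,h_l\in\F$, choose at most $l$ columns spanning the column space
of $(D_\mu h_i)$. Call a neuron \textit{free} if none of its weights corresponds
to a chosen column. At most $l$ neurons are not free. For a weight $\theta_\mu$ of
a free neuron, subtract from $D_\mu$ a combination of the chosen derivations so as
to annihilate all the $h_i$. The resulting derivation $\partial_{\theta_\mu}$ obeys
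the chain rule and acts on the weights of free neurons as the usual partial
derivative. We call this \textit{freezing} $h_1,\dots,h_l$.

If $x$ is frozen and $\kappa$ is free, then $\partial_{\beta_\kappa}z_\kappa(x)=1$,
so $z_\kappa(x)$ is nonconstant. Put
$\partial^x_{\kappa p}=\partial_{w_{\kappa p}}-x_p\partial_{\beta_\kappa}$. If a
point $x'$ and a vector $\tau\in\F^d$ are also frozen, then
\begin{equation*}
\partial^x_{\kappa p}z_\kappa(x)=0,\qquad
\partial^x_{\kappa p}z_\kappa(x')=x'_p-x_p,\qquad
\partial^x_{\kappa p}(w_\kappa\cdot\tau)=\tau_p.
\tag{2.7}
\end{equation*}
The corresponding expressions for the other free neurons are annihilated.

Let $N$ be the order of $\varphi$, with $u_1,\dots,u_N$ as in (2.1). Choose
$x^1\in A$ arbitrarily. Let $V_i$ be spanned by the $\delta\theta_\mu$ and the
differentials of the coordinates of $x^1,\dots,x^i$. As long as $V_i\neq V$,
choose $x^{i+1}\in A$ so that $V_{i+1}\neq V_i$. This gives points $x^1,\dots,x^m$
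with $m\geq1$ and $r\leq dm$. The next lemma bounds the relations at these points
independently of $K$.

\bigskip

\textbf{Lemma 2.5.} \textit{Put $z_{i\kappa}=z_\kappa(x^i)$. Let $\Lambda_j$ be the
space of rational arrays $(\nu_{i\kappa l})$, $l\leq j$, for which
$\sum\nu_{i\kappa l}u_l(z_{i\kappa})$ is constant. Then
$\dim\Lambda_N\leq3dmN^{N+1}$.}

\bigskip

First consider the space $\Lambda^\ast$ of rational arrays satisfying
\begin{equation*}
\sum_{i,\kappa}P_{i\kappa}'(z_{i\kappa})\,\delta z_{i\kappa}=0,
\qquad\text{where }P_{i\kappa}=\sum_{l\leq N}\nu_{i\kappa l}u_l.
\tag{2.8}
\end{equation*}
Fix $i$ and take such an array whose entries with first index greater than $i$
vanish. We show that, after freezing at most $2d$ functions depending only on $i$,
its $i$-th slice is zero whenever that slice is supported on free neurons.

For $i=1$, freeze $x^1$ and contract (2.8) with $\partial_{\beta_\kappa}$. This gives
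$P_{1\kappa}'(z_{1\kappa})=0$. For $i>1$, take an $\F$-linear functional $\ell$
vanishing on $V_{i-1}$ with $\tau=(\ell(\delta x^i_p))_p\neq0$. Then
$\sum_\kappa P_{i\kappa}'(z_{i\kappa})(w_\kappa\cdot\tau)=0$. Freezing $x^i,\tau$
and using (2.7), we again get $P_{i\kappa}'(z_{i\kappa})=0$. In both cases each
$P_{i\kappa}$ is constant, so the slice vanishes. The possible $i$-th slices
therefore form a space of dimension at most $2dN$, and $\dim\Lambda^\ast\leq2dNm$.

Now fix $j\geq1$. For $l\leq j$ put $\sigma_l(z)=\eta_{u_l}(z)$ if $u_j$ is algebraic
over $\mathcal{K}_{j-1}$, and $\sigma_l(z)=e^{-u_l(z)}\eta_{\exp u_l}(z)$ otherwise.
By Lemma 2.2(c), we can fix expansions of each $\sigma_l(z_{i\kappa})$ in the forms
$\omega(u_{l'}(z_{i\kappa}))$, $l'<j$. For $\nu\in\Lambda_j$, differentiating the
defining relation or its exponential gives
\begin{equation*}
\sum\nu_{i\kappa l}\,\sigma_l(z_{i\kappa})
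=-\sum\nu_{i\kappa l}\,u_l'(z_{i\kappa})\,\delta z_{i\kappa}\in W.
\tag{2.9}
\end{equation*}
Let $\Theta(\nu)\in\bigoplus_{i,\kappa}\F^{j-1}$ be the array of coefficients
obtained by inserting the fixed expansions in the left side. The map $\Theta$ is
$\Q$-linear, and $\ker\Theta\subset\Lambda^\ast$. By (2.9) and Lemma 2.2(b), the
$\F$-span of its image has dimension at most $r+\dim\Lambda_{j-1}$.

On the other hand, each block $(i,\kappa)$ of $\Theta(\nu)$ ranges over a
$\Q$-space of dimension at most $N$. Order the blocks. At least
$N^{-1}\dim_\Q\operatorname{im}\Theta$ different blocks occur as the last nonzero
block of an element of the image, and elements with different last blocks are
independent over $\F$. Consequently
\begin{equation*}
\dim\Lambda_j\leq2dNm+N(r+\dim\Lambda_{j-1})\leq3dNm+N\dim\Lambda_{j-1}.
\end{equation*}
Since $\Lambda_0=0$, Lemma 2.5 follows.

\bigskip

Apply Lemma 2.2(c) to $\varphi$, and choose a basis of the $\C$-span of
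$a_1,\dots,a_N$, including the function $1$ if it lies in this span. We obtain
\begin{equation*}
\eta_\varphi(z)=\chi_0(z)+\sum_{l=1}^n\alpha_l(z)\chi_l(z),\qquad
\chi_l(z)=\sum_{j=1}^Nc_{lj}\,\omega(u_j(z))\in H.
\tag{2.10}
\end{equation*}
Here $1,\alpha_1,\dots,\alpha_n$ are independent over $\C$, and so are the constant
rows $(c_{lj})_j$, $1\leq l\leq n$. If $N=1$ and $n\geq1$, then $\chi_0=0$.

\medskip

\textit{Case 1: $n\geq1$.} Regard $\rho_e$ as an element of $\F\otimes_\C H$. Let
$S_e\subset H$ consist of the forms $(\ell\otimes\mathrm{id})\rho_e$, where
$\ell:\F\to\C$ is $\C$-linear. This is the smallest subspace with $\rho_e\in\F S_e$.
By (2.10), $\dim S_e\leq2nK$ if $\chi_0=0$, and $\dim S_e\leq3nK$ in any case. So
$\dim S_e\leq snK/d$. At most $r$ of the $\rho_e$ span all the others. Hence the
sum $S$ of all the $S_e$ satisfies
\begin{equation*}
\dim S\leq rsnK/d\leq msnK.
\tag{2.11}
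\end{equation*}

For a lower bound, fix $e=(q,x,x')$ and write $z_k=z_{qk}(x)$, $z_k'=z_{qk}(x')$.
The coefficients of $\chi_0(z_k)-\chi_0(z'_k)$, $\chi_l(z_k)$ and $-\chi_l(z'_k)$ in
$\rho_e$ are the $(2n+1)K$ functions
\begin{equation*}
\lambda_{qk},\qquad\lambda_{qk}\alpha_l(z_k),\qquad\lambda_{qk}\alpha_l(z'_k).
\tag{2.12}
\end{equation*}
Freeze $x,x'$. The functions (2.12) belonging to free neurons are independent over
$\C$. Indeed, applying $\partial_{\lambda_{qk}}$ to a relation among them gives
$c+F(z_k)+G(z'_k)=0$, with $c\in\C$ and $F,G$ in the span of the $\alpha_l$. Since
$x\neq x'$, (2.7) gives $F'=G'=0$. Hence $F=G=0$ and $c=0$.

As $\ell$ varies, its values on (2.12) therefore fill a subspace of
$\C^{(2n+1)K}$ of codimension at most $2d(2n+1)\leq6dn$. It follows that $S_e$
contains $\sum_{k}\sum_{l\geq1}\gamma_{kl}\chi_l(z_{qk}(x))$ for all $\gamma$ in a
subspace of $\C^{nK}$ of dimension at least $n(K-6d)$.

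Apply this at each of $x^1,\dots,x^m$ to edges of $s+1$ different indices. By
Lemma 2.2(b), the relations among the forms $\chi_l(z_{i\kappa})$, $l\geq1$, make
up a space of dimension at most $\dim\Lambda_N$. So Lemma 2.5 gives
\begin{equation*}
\dim S\geq m(s+1)n(K-6d)-3dmN^{N+1}.
\end{equation*}
Comparing with (2.11), we get $K\leq6d(s+1)+3dN^{N+1}$.

\medskip

\textit{Case 2: $n=0$.} This case includes $\arctan$. Expanding the $c_{0j}$ in a
basis of their $\Q$-span, write $\eta_\varphi(z)=\sum_l\gamma_l\,\omega(v_l(z))$.
There are between $1$ and $N$ terms, the $\gamma_l$ are independent over $\Q$, and
the $v_l$ are independent over $\Q$ modulo constants. For $z=t$ this identity and
(R), with $k=\C(t)$, show that every $e^{v_l}$ is algebraic. In particular,
$e^{-v_l(z)}\delta e^{v_l(z)}=v_l'(z)\,\delta z$. We now have
\begin{equation*}
\rho_e=\sum_k\lambda_{qk}h_{ek},\qquad
h_{ek}=\eta_\varphi(z_{qk}(x))-\eta_\varphi(z_{qk}(x'))\in H.
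\end{equation*}

For each index $q$ that has edges, choose a maximal sequence $e_1,\dots,e_{m_q}$ of
such edges in which every edge after the first enlarges the span of the
$\delta\theta_\mu$ and the differentials of the preceding endpoints. Put $m_q=0$ for
the other indices. Choose $r$ coordinates of points of $A$ whose differentials form
a basis of $V$ modulo the $\delta\theta_\mu$. Each belongs to a point with partners
for at least $s+1$ indices, and at most $2dm_q$ of them belong to points with a
$q$-partner. Therefore
\begin{equation*}
(2d+1)r\leq2d\sum\nolimits_qm_q,\qquad\sum\nolimits_qm_q\geq1.
\tag{2.13}
\end{equation*}

We claim that, for fixed $q$, the forms $h_{e_ik}$ span a space of dimension at
least $(K-4dN)m_q$. Write $z_{ik},z'_{ik}$ for the values of $z_{qk}$ at the ends
of $e_i$. By Lemma 2.2(b), it suffices to bound by $4dNm_q$ the dimension of the
space of rational arrays for which $\sum\nu_{ikl}(v_l(z_{ik})-v_l(z'_{ik}))$ is
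constant. With $P_{ik}=\sum_l\nu_{ikl}v_l$, exponentiating and applying $\delta$ gives
\begin{equation*}
\sum_{i,k}\big(P_{ik}'(z_{ik})\,\delta z_{ik}-P_{ik}'(z'_{ik})\,\delta z'_{ik}\big)=0.
\tag{2.14}
\end{equation*}
As for (2.8), suppose that the slices after the $i$-th vanish. We freeze at most
$4d$ functions and show that the $i$-th slice is zero if it is supported on free
neurons. Let $e_i=(q,x,x')$. For $i=1$, freeze $x,x'$ and contract (2.14) with the
derivations in (2.7). This gives $P_{1k}'=0$.

For $i>1$, take a functional vanishing on the $\delta\theta_\mu$ and on the
differentials of the earlier endpoints, whose values $\tau,\tau'\in\F^d$ on
$\delta x,\delta x'$ are not both zero. Freeze $x,x',\tau,\tau'$. Then (2.14) gives
$\sum_kF_k(w_{qk},\beta_{qk})=0$, where
\begin{equation*}
F_k(w,\beta)=P_{ik}'(w\cdot x+\beta)(w\cdot\tau)-P_{ik}'(w\cdot x'+\beta)(w\cdot\tau').
\end{equation*}
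Applying the derivations of a free neuron $(q,k)$, we see that all partial
derivatives of $F_k$ of positive order vanish at $(w_{qk},\beta_{qk})$. Evaluate
$x,x',\tau,\tau'$ at a point of $U$ where $\tau,\tau'$ are defined and not both
zero. Then $F_k$ is constant on $\R^{d+1}$, and setting $w=0$ shows that it is zero.
If $P_{ik}'\not\equiv0$, the terms linear in $w$ give $\tau=\tau'\neq0$. Since
$x\neq x'$, it follows that $P_{ik}'$ is a nonzero constant. This is impossible,
because $e^{P_{ik}}$ is algebraic. The claim is proved.

Let $R_q\subset W$ be spanned by the $\rho_e$ of index at most $q$, with $R_{-1}=0$,
and put $r_q=\dim R_q-\dim R_{q-1}$. Choose $r_q$ edges of index $q$ whose forms
span $R_q$ modulo $R_{q-1}$. Let $T$ be the $\F$-span of $R_{q-1}$ and the $Kr_q$
forms $h_{ek}$ of these edges. The Lie derivative along
$\partial/\partial\lambda_{qk}$ annihilates all these generators, so it preserves
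$T$. For every edge $e$ of index $q$, it sends $\rho_e\in T$ to $h_{ek}$. Hence
$(K-4dN)m_q\leq\dim T\leq r+Kr_q$. Summing over $q$ gives
\begin{equation*}
(K-4dN)\sum\nolimits_qm_q\leq(2s+1+K)r.
\end{equation*}
By (2.13), $K\leq2d(2s+1)+4dN(2d+1)$.

\medskip

In both cases $K<Cd^2$ for a constant $C$ depending only on $N$. This proves
$(\ast)$ for almost all weights when $K\geq Cd^2$, and with it the theorem.
\hfill$\square$

\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

Theorem 1.1 makes assertions about continuous, bounded and arbitrary functions.
Theorem 2.1 shows that the last two hold with an entire inner function in everyday
use, in a network of the same size, after a change of the single number $a$. By
the Vitushkin--Henkin theorem the first assertion cannot be retained, so some
continuous $f$ require a discontinuous $g$. Theorem 2.2 shows that precise
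representation is not peculiar to $\Phi$. It holds with probability one when a
first layer of the form (2.2), with any transcendental elementary activation, is
drawn from a distribution with a density.

The outer function is not obtained constructively. We used Tychonoff's theorem for
bounded $f$, and a Hamel basis for unbounded $f$. The bound on $g$ does have a
consequence for finite data. If $E_a$ is empty, one fixed inner layer interpolates
every finite data set in $\I^d$ with a continuous piecewise linear $g$ whose
modulus does not exceed that of the largest datum, whatever the number and position
of the points. To see this, extend the data by zero, apply Theorem 2.1, and
interpolate $g$ linearly between the finitely many arguments that are used.

Three questions remain open. We do not know whether $E_a$ is empty for any given
rational $a$, such as Sprecher's. For such $a$, Theorem 2.1 gives (1.1) outside
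countably many hyperplanes. We also do not know whether $2d+1$ terms always suffice
in Theorem 2.2. Finally, the method says nothing about algebraic activations, for
which the forms $\eta_\varphi$ vanish. Piecewise linear activations such as ReLU
fail, because on some open set all the $\Psi_q$ are affine, and finitely many ridge
functions cannot represent every function there \cite[Section 4]{Is1}. For
polynomials and splines of high degree we have no answer.

\begin{thebibliography}{99}

\bibitem{Amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym, Neural injective
functions for multisets, measures and graphs via a finite witness theorem,
\textit{Adv. Neural Inf. Process. Syst.} \textbf{36} (2023).

\bibitem{Ax} J. Ax, On Schanuel's conjectures, \textit{Ann. of Math.} \textbf{93} (1971), 252--268.

\bibitem{BKW} M. Bays, J. Kirby and A. J. Wilkie, A Schanuel property for exponentially
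transcendental powers, \textit{Bull. Lond. Math. Soc.} \textbf{42} (2010), 917--922.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets,
\textit{Publ. Math. IH\'{E}S} \textbf{67} (1988), 5--42.

\bibitem{BCFN} D. Bl\'{a}zquez-Sanz, G. Casale, J. Freitag and J. Nagloo, A differential
approach to Ax--Schanuel, I, arXiv:2102.03384.

\bibitem{BG} J. Braun and M. Griebel, On a constructive proof of Kolmogorov's
superposition theorem, \textit{Constr. Approx.} \textbf{30} (2009), 653--675.

\bibitem{Dzh} S. V. Dzhenzher, Kolmogorov--Arnold stability for discontinuous functions,
arXiv:2609.07240.

\bibitem{GP} F. Girosi and T. Poggio, Representation properties of networks: Kolmogorov's
theorem is irrelevant, \textit{Neural Comput.} \textbf{1} (1989), 465--469.

\bibitem{GI} N. J. Guliyev and V. E. Ismailov, Approximation capability of two hidden layer
feedforward neural networks with fixed weights, \textit{Neurocomputing} \textbf{316} (2018), 262--269.

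\bibitem{Hec} R. Hecht-Nielsen, Kolmogorov's mapping neural network existence theorem,
\textit{Proc. IEEE First Int. Conf. Neural Networks}, vol. III, 1987, 11--14.

\bibitem{Is1} V. E. Ismailov, On the representation by linear superpositions,
\textit{J. Approx. Theory} \textbf{151} (2008), 113--125.

\bibitem{Is2} V. E. Ismailov, A three layer neural network can represent any multivariate
function, \textit{J. Math. Anal. Appl.} \textbf{523} (2023), 127096.

\bibitem{II} A. Ismayilova and V. E. Ismailov, On the Kolmogorov neural networks,
arXiv:2311.00049.

\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions of many
variables by superposition of continuous functions of one variable and addition,
\textit{Dokl. Akad. Nauk SSSR} \textbf{114} (1957), 953--956.

\bibitem{Kop} M. K\"{o}ppen, On the training of a Kolmogorov network,
\textit{Lecture Notes in Comput. Sci.} \textbf{2415} (2002), 474--479.

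\bibitem{Kur} V. K\r{u}rkov\'{a}, Kolmogorov's theorem and multilayer neural networks,
\textit{Neural Networks} \textbf{5} (1992), 501--506.

\bibitem{Lor} G. G. Lorentz, \textit{Approximation of Functions}, Holt, Rinehart and Winston, 1966.

\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural
networks, \textit{Neurocomputing} \textbf{25} (1999), 81--91.

\bibitem{Ros} M. Rosenlicht, On Liouville's theory of elementary functions,
\textit{Pacific J. Math.} \textbf{65} (1976), 485--492.

\bibitem{Spr} D. A. Sprecher, A numerical implementation of Kolmogorov's superpositions,
\textit{Neural Networks} \textbf{9} (1996), 765--772.

\bibitem{Ste} Y. Sternfeld, Uniformly separating families of functions,
\textit{Israel J. Math.} \textbf{29} (1978), 61--91.

\bibitem{VH} A. G. Vitushkin and G. M. Henkin, Linear superpositions of functions,
\textit{Russian Math. Surveys} \textbf{22} (1967), no. 1, 77--125.

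\bibitem{Wil} A. J. Wilkie, Liouville functions, in \textit{Logic Colloquium 2000},
Lect. Notes Log. \textbf{19} (2005), 383--391.

\bibitem{Yar} D. Yarotsky, Elementary superexpressive activations,
\textit{Proc. ICML} (2021), arXiv:2102.10911.

\bibitem{Zil} B. Zilber, A theory of a generic function with derivations, in
\textit{Logic and Algebra}, Contemp. Math. \textbf{302} (2002), 85--99.

\end{thebibliography}

\end{document}
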